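\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}
\title{Learning Rate Schedules Control the Mean Field Limit\\ of Multilayer Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the mean field framework of Nguyen and Pham, the weights and biases of each layer have their own learning rate schedules, of either sign. We ask what these finitely many scalar functions can do to an infinitely wide network when the data, the loss and the activation are fixed.

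We answer this for sigmoid-type networks of any depth, trained on as few as $d+1$ examples in dimension $d$. For every bounded initialization and almost every choice of labels, we determine the closure of the reachable set. The only constraint is that neurons which message passing cannot tell apart receive equal updates. In particular, under i.i.d.\ initialization, one deterministic schedule makes all sufficiently wide networks approximate any prescribed continuous function with high probability, whatever its relation to the training data. Schedules can also reproduce the whole trajectory of training on a different data distribution. Given well-separated labels and one further scalar control, a common offset of the labels, a single schedule does so for all widths and all initializations in a ball at once.
\end{abstract}

\tableofcontents

\section{Introduction}

The outcome of training a neural network is usually attributed to the data and the initialization, with the learning rates setting the pace. This seems especially reasonable for very wide networks. The number of parameters diverges, while the number of learning rates is proportional to the depth. We show that in the mean field (MF) regime the learning rates alone can nevertheless decide almost everything.

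\subsection{The MF limit and its schedules: a brief overview}

The MF limit describes the nonlinear training dynamics of wide networks. It was first developed for two layers \cite{MMN,CB}. Nguyen and Pham \cite{NP} formulate it at any depth $L$ by indexing the neurons of layer $i$ with a probability space $(\Omega_i,P_i)$. The weights become kernels $w_i$ on $\Omega_{i-1}\times\Omega_i$ and the biases become functions $b_i$ on $\Omega_i$. Training on a loss $\mathcal{L}$ is then a system of ODEs:
\[
\partial_t w_i=-\xi_{w_i}(t)\,\nabla_{w_i}\mathcal{L},\qquad \partial_t b_i=-\xi_{b_i}(t)\,\nabla_{b_i}\mathcal{L}.
\]

Two aspects of \cite{NP} motivate our question. Firstly, the schedules $\xi$ are arbitrary bounded Lipschitz functions and are explicitly allowed to be negative. Secondly, whatever the schedules, i.i.d.\ initializations degenerate: if $L\ge4$ and the initial biases are constant, then all neurons of a layer $2\le i\le L-2$ compute the same function at all times \cite[Section 5]{NP}.

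\subsection{The question and our contributions}

Fix the data, the loss, the activation and the initialization, and let only the schedules vary. \emph{Which networks can be reached? Is a degeneracy of the above kind the only restriction?} This is a control problem with $2L$ scalar controls and an infinite-dimensional state. One consequence of our answer is the following.

\begin{thm}[Informal]
Train a sigmoid network of any depth, with bounded i.i.d.\ initialization, on $d+1$ generic examples in $\R^d\times\R$. For every continuous function $g$ on a compact set, there is a schedule under which the network ends up close to $g$ with high probability. The schedule depends neither on the random seed nor on the widths, provided these are large.
\end{thm}

Our contributions are as follows.
\begin{itemize}
\item \textbf{(Section \ref{sec:lie})} We prove a density theorem. The layerwise gradients at $d+1$ affinely independent inputs, weighted by functions of the predictions, generate every message passing update rule under Lie brackets and limits. The approximation is uniform over all widths, finite or infinite, and needs no genericity of the weights.
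\item \textbf{(Section \ref{sec:sim})} We show that schedules can track any message passing dynamics, such as gradient flow on another data distribution, as long as the residuals remain in general position. With a common offset of the labels as an extra control, one schedule serves a whole family of initializations.
\item \textbf{(Section \ref{sec:reach})} We determine the closure of the reachable set, for every bounded initialization and almost all labels. No offset is used here.
\item \textbf{(Section \ref{sec:iid})} We specialize to i.i.d.\ initializations. The degeneracy found in \cite{NP} is the only constraint on the limiting weights, and it does not restrict which functions can be approximated.
\end{itemize}
Related works and the limitations of our results are discussed in Section \ref{sec:disc}. Auxiliary lemmas are proven in the appendices.

\subsection{Notations}

We write $[n]=\{1,\dots,n\}$, and $\E[f]$ for the integral of a function $f$ on $\Omega_i$. The letters $F,G,k,l$ denote smooth functions on $\R$. For a vector field $X$, we write $Xf$ for the derivative of $f$ along $X$. The Lie bracket is $[X,Y]=XY-YX$, and $\mathrm{ad}_XY=[X,Y]$. The \emph{orbit} of a point under a set of fields consists of all points obtained by following finitely many of their trajectories, in either time direction.

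\section{The Framework}\label{sec:frame}

\subsection{Multilayer networks and scheduled dynamics}

Fix $L\ge2$ and $d\ge1$. A \emph{neuronal ensemble} consists of probability spaces $(\Omega_i,P_i)$, $0\le i\le L$, where $\Omega_0=[d]$ has the uniform measure and $\Omega_L=\{1\}$. A \emph{network} is a collection $W=(w_i,b_i)_{i\in[L]}$ of real functions, $w_i$ on $\Omega_{i-1}\times\Omega_i$ and $b_i$ on $\Omega_i$, with finite norm
\[
\|W\|=\max_{i\in[L]}\max\Big(\|b_i\|_{\infty},\ \operatorname*{ess\,sup}_{c}\|w_i(\cdot,c)\|_{L^2},\ \operatorname*{ess\,sup}_{c}\|w_i(c,\cdot)\|_{L^2}\Big).
\]
The networks on a given ensemble form a Banach space. Finite networks are the case where each $\Omega_i=[n_i]$ has the uniform measure.

Let $W_ig(c)=\E[w_i(\cdot,c)g]$ and let $W_i^*$ be its adjoint. Both map $L^2$ to $L^\infty$ with norm at most $\|W\|$. For an input $x\in\R^d$, the forward and backward passes are
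\begin{gather*}
h_0(x)=x,\qquad H_i(x)=W_ih_{i-1}(x)+b_i,\qquad h_i(x)=\varphi(H_i(x)),\qquad \hat y(x)=H_L(x),\\
\Delta_L(x)=1,\qquad \Delta_i(x)=\varphi'(H_i(x))\,W_{i+1}^*\Delta_{i+1}(x).
\end{gather*}

The parameters come in $2L$ \emph{blocks} $\kappa\in\{w_1,b_1,\dots,w_L,b_L\}$. Let $\beta_i[f]$ be the vector whose $b_i$-block is $f$, and $\omega_i[f\otimes g]$ the vector whose $w_i$-block is $f(c_i)g(c_{i-1})$, all other blocks being zero. The $L^2$ gradients $V_{\kappa,x}=\nabla_\kappa\hat y(x)$ are
\[
V_{b_i,x}=\beta_i[\Delta_i(x)],\qquad V_{w_i,x}=\omega_i[\Delta_i(x)\otimes h_{i-1}(x)].
\]
None of them depends on $b_L$. We write $D=\beta_L[1]=V_{b_L,x}$.

The data are $(x_a,y_a)_{a\in[N]}$, the residuals are $e_a=\hat y(x_a)-y_a$, and the loss is $N^{-1}\sum_a\ell(e_a)$. With $\psi=\ell'$, the dynamics is
\begin{equation}\label{eq:ode}
\dot W=-\sum_\kappa\xi_\kappa(t)X_\kappa(W),\qquad X_\kappa=\frac1N\sum_{a=1}^N\psi(e_a)V_{\kappa,x_a}.
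\end{equation}
Note that $X_{b_L}=\mu D$, where $\mu=N^{-1}\sum_a\psi(e_a)$. These are the MF ODEs of \cite{NP} for fully-connected networks, with two changes of convention. The first layer is normalized like the others, and its bias has its own schedule.

\begin{assumption}\label{as}
The following hold throughout the paper.
\begin{enumerate}
\item Activation: $\varphi$ is real analytic, and both $\varphi$ and $\varphi'$ are positive and bounded.
\item Loss: $\psi$ is real analytic and bounded, $\psi(0)=0$, and $\psi'$ is positive and bounded.
\item Inputs: $x_1,\dots,x_N$ are distinct and affinely span $\R^d$.
\end{enumerate}
\end{assumption}

Examples are the logistic sigmoid with the log-cosh or the pseudo-Huber loss.

The phrase \emph{on balls} will mean on $\{\|W\|\le r\}$ for each $r$, uniformly over all ensembles. The fields $X_\kappa$ and $V_{\kappa,x}$ are real analytic, and Lipschitz on balls. The speed of layer $i$ is bounded in terms of the weights of the layers above $i$. By backward induction on $i$, solutions therefore exist for all time, and those starting in a ball remain in a ball on bounded time intervals.

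By Gronwall's inequality, the solution depends continuously on the schedule in the $L^1$ norm, uniformly for initializations in a ball and uniformly bounded schedules. It thus suffices to construct piecewise constant schedules and smooth them afterwards. Since \eqref{eq:ode} is linear in $\xi$, time can be rescaled freely.

\subsection{Message passing fields and the core}

A \emph{feature at layer $i$} is a rule that assigns an element of $L^\infty(\Omega_i)$ to every network on every ensemble. A \emph{scalar} assigns a real number, and a \emph{field} assigns a vector in the space of networks. Such a rule is \emph{regular} if it is smooth in $W$ and if it and each of its derivatives are bounded on balls. Limits of rules are understood uniformly on balls. No convergence of derivatives is required.

\begin{defn}
Let $\cT_0=\R^d$, viewed as features at layer $0$ that do not depend on $W$. The \emph{tree features} $\cT_1,\dots,\cT_L$ are the smallest unital algebras of features such that
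\[
b_i\in\cT_i,\quad W_i\cT_{i-1}\subset\cT_i\quad(1\le i\le L),\qquad W_i^*\cT_i\subset\cT_{i-1}\quad(2\le i\le L).
\]
Let $\mathcal S$ be the algebra generated by the scalars $\E[f]$, where $f$ is a tree feature. A \emph{polynomial field} is a finite sum of fields $s\,\beta_i[f]$ and $s\,\omega_i[f\otimes g]$, with $s\in\mathcal S$, $f\in\cT_i$ and $g\in\cT_{i-1}$. A \emph{message passing field} is a limit of polynomial fields that is Lipschitz on balls.
\end{defn}

\begin{example}[Training on other data]\label{ex:other}
Let $\mathcal P$ be a compactly supported distribution on $\R^d\times\R$. Let $\tilde\ell(y,\hat y)$ be a loss for which $\partial_2\tilde\ell$ is bounded, continuous, and Lipschitz in $\hat y$. Then
\[
\Gamma=-\int\partial_2\tilde\ell(y,\hat y(x))\sum_\kappa V_{\kappa,x}\,\mathcal P(dx,dy)
\]
is a message passing field, and so is each of its blocks. Indeed, on a ball the arguments of $\varphi$, $\varphi'$ and $\partial_2\tilde\ell$ are bounded, so these functions can be approximated by polynomials. The integrand then becomes a polynomial in $(x,y)$ whose coefficients are polynomial fields.
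\end{example}

\begin{defn}
The \emph{core} of a network $W$ is the family of $\sigma$-algebras $\cF_i$ on $\Omega_i$ generated by $\{f(W):f\in\cT_i\}$. A vector is \emph{core-measurable} if, for each $i$, its $b_i$-block is $\cF_i$-measurable and its $w_i$-block is $\cF_{i-1}\otimes\cF_i$-measurable.
\end{defn}

A unital algebra of bounded functions is dense in the $L^2$ space of the $\sigma$-algebra that it generates. Hence
\begin{equation}\label{eq:core}
W_iL^2(\cF_{i-1})\subset L^2(\cF_i),\qquad W_i^*L^2(\cF_i)\subset L^2(\cF_{i-1}).
\end{equation}
The core is the layered version of the minimal invariant $\sigma$-algebra of a graphon \cite{GR}. For a finite network it is the coarsest equitable partition that respects the biases and the input coordinates.

\subsection{Preliminaries}

We use two tools, both proven in Appendix \ref{app:tools}.

Let $R$ be a closed subset of a Banach space. A smooth vector field is \emph{tangent} (to $R$) on an open set $O$ if each of its trajectories in $O$ that meets $R$ lies in $R$. For $p\in R$, let $T_p$ be the closure of the set of values $X(p)$ of fields that are tangent near $p$.

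\begin{lem}\label{lem:tangent}
\begin{enumerate}
\item[(i)] $T_p$ is a linear subspace. A smooth field $X$ with $X(p)\in T_p$ for all $p\in R\cap O$ is tangent on $O$.
\item[(ii)] The fields tangent on $O$ form a Lie algebra. It is stable under multiplication by smooth real functions and contains every smooth pointwise limit of its elements.
\item[(iii)] Let $m$ be a smooth real function and $X$ a smooth field. If $Z$ and $mX$ are tangent near $p\in R$, and $Z^nm(p)\ne0$ for some $n\ge0$, then $X(p)\in T_p$.
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:dense}
Let $m,g$ be real analytic on $\R$, with $m$ positive and bounded and $0<\int g^2/m<\infty$. Then the functions $(m\,\partial)^ng$, $n\ge0$, have dense span in $C(I)$ for every compact interval $I$.
\end{lem}

With $m=1$, this shows that both $\{\varphi^{(n)}\}_{n\ge1}$ and $\{\psi^{(n)}\}_{n\ge1}$ have dense span.

\section{The Lie Algebra Generated by Layerwise Gradients}\label{sec:lie}

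A set of regular rules is \emph{closed} if it contains every regular limit of its elements. Let $\fg$ be the smallest closed Lie algebra of regular fields that contains
\begin{equation}\label{eq:gen}
F(\hat y(x_a))\,V_{\kappa,x_a}\qquad\text{for all }F,\ \kappa\text{ and }a\in[N].
\end{equation}

\begin{thm}\label{thm:lie}
The Lie algebra $\fg$ contains every polynomial field.
\end{thm}

\paragraph{High-level idea of the proof.}
Brackets of gradients quickly become complicated, but the bracket with a constant field is just a derivative. We therefore look for constant fields, starting at the output. One input suffices to shift all weights of a layer by a constant. Shifting the biases of the layer below takes a second input, and works directly only where the network distinguishes the two. A division lemma removes this restriction. With both shifts, we can differentiate away the top layer and repeat. Finally, rapidly oscillating functions of the biases isolate one term in each bracket, which lets us build the tree features one operation at a time.

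In this section $x$ and $x'$ always denote training inputs. We begin with two lemmas. The first identifies scalars by which fields may be multiplied.

\begin{lem}\label{lem:mult}
There are a closed Lie algebra $\fm\subset\fg$ and a closed unital algebra $\cM$ of regular scalars with the following properties. For all $\kappa$ and $x$, we have $V_{\kappa,x}\in\fm$ and $\hat y(x)\in\cM$. For all $s\in\cM$ and $X\in\fm$, we have $sX\in\fm$ and $Xs\in\cM$.
\end{lem}

\begin{proof}
Fix $x$ and write $z=\hat y(x)$. Define the closed linear spaces
\[
\fm_x=\{X:\ F(z)X\in\fg\text{ for all }F\},\qquad \cM_x=\{s:\ sD\in\fm_x\}.
\]
Then $V_{\kappa,x}\in\fm_x$ for all $\kappa$, and $1,z\in\cM_x$. Apply the identity
\[
[X,zY]-[zX,Y]=(Xz)Y+(Yz)X
\]
with $F(z)X$ in place of $X$. It shows that $(Xz)Y+(Yz)X\in\fm_x$ whenever $X,Y\in\fm_x$.

Recall that $Dz=1$. Taking $Y=D$ gives $Xz\in\cM_x$. Taking $X=sD$ and $Y=s'D$ shows that $\cM_x$ is an algebra. Taking $Y=sD$ then gives $sX\in\fm_x$. The identities
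\[
F(z)[X,Y]=[F(z)X,Y]+F'(z)(Yz)X,\qquad (Xs)D=[X,sD]-s[X,D]
\]
show in turn that $\fm_x$ is a Lie algebra and that $Xs\in\cM_x$.

For another input $x'$, the scalar $u=\hat y(x')-z$ does not depend on $b_L$, and $uD\in\fg$. Since $[uD,F(z)D]=F'(z)uD$, we get $u\in\cM_x$, and hence $\hat y(x')\in\cM_x$. By the Weierstrass theorem, $F(\hat y(x'))\in\cM_x$. Thus $F(\hat y(x'))V_{\kappa,x}\in\fg$, that is, $V_{\kappa,x}\in\fm_{x'}$. The pair $\fm=\fm_{x_1}$, $\cM=\cM_{x_1}$ has all the required properties.
\end{proof}

By the Weierstrass theorem, $\cM$ contains $F(s)$ for each $s\in\cM$. It also contains $1/s$ if $s$ is bounded below by a positive constant on balls.

\begin{lem}[Division]\label{lem:div}
For a regular field $X$, consider the ideal $J=\{s\in\cM:\ sX\in\fm\}$.
\begin{enumerate}
\item[(i)] Let $s\in J$ and $u\in\cM$. If, for some $n\ge1$, a bound $|u|^n\le C|s|$ holds on each ball, then $u\in J$.
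\item[(ii)] If $s\in J$ and $Z\in\fm$, then $Zs\in J$.
\item[(iii)] If $\hat y(x)-\hat y(x')\in J$ for some $x\ne x'$, then $X\in\fm$.
\end{enumerate}
\end{lem}

\begin{proof}
For $s\in J$ and $\epsilon>0$, let $\eta=\epsilon/(s^2+\epsilon)$. Then $\eta\in\cM$ and $1-\eta\in J$. In (i), we have $u(1-\eta)X\in\fm$ and $u\eta=O(\epsilon^{1/2n})$. In (ii), the field
\[
\eta[Z,sX]+(1-\eta)(Zs)X=(Zs)X+\eta s[Z,X]
\]
lies in $\fm$, and $|\eta s|\le\sqrt\epsilon$. Both claims follow as $\epsilon\to0$.

For (iii), let $m=\hat y(x)-\hat y(x')$ and
\[
q_i=\E[\Delta_i(x)^2]=V_{b_i,x}\,\hat y(x)\in\cM.
\]
By (ii), $J$ contains $(V_{\kappa,x}-V_{\kappa,x'})m=\|\nabla_\kappa m\|_{L^2}^2$ for every $\kappa$. We have
\[
\Delta_1(x)\otimes(x-x')=\big(\Delta_1(x)\otimes x-\Delta_1(x')\otimes x'\big)-\big(\Delta_1(x)-\Delta_1(x')\big)\otimes x'.
\]
Therefore $q_1\le C(\|\nabla_{w_1}m\|_{L^2}^2+\|\nabla_{b_1}m\|_{L^2}^2)$, and $q_1\in J$ by (i).

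Suppose that $q_i\in J$ for some $i<L$, and drop the argument $x$. Since $q_{i+1}\E[h_i^2]=V_{w_{i+1}}\hat y\in\cM$, the field
\[
Z=q_{i+1}\big(V_{w_{i+1}}-\E[h_i^2]\,V_{b_{i+1}}\big)
\]
lies in $\fm$. It satisfies $ZH_j=0$ for all $j$. Hence $Z\Delta_{i+1}=0$ and $Z\Delta_i=q_{i+1}^2\varphi'(H_i)h_i$. By (ii),
\[
Z^2q_i=2q_{i+1}^4\,\E[\varphi'(H_i)^2h_i^2]\in J.
\]
The last expectation is bounded below by a positive constant on balls, so $q_{i+1}\in J$ by (i). By induction, $1=q_L\in J$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lie}]
Call a scalar $s$ \emph{good} if $s\in\cM$ and $\nabla_\kappa s\in\fm$ for all $\kappa$. If $s$ is good and $C\in\fm$ is a constant field, then $Cs$ is good, because $[C,\nabla_\kappa s]=\nabla_\kappa(Cs)$. In Steps 1--3 we prove by backward induction on $i\in[L]$ that
\begin{equation}\label{eq:good}
\E[F(H_i(x))]\text{ is good for all $F$ and $x$.}
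\end{equation}
For $i=L$ this follows from Lemma \ref{lem:mult}. Assume that it holds for $i+1$.

\paragraph{Step 1: Shifting the outgoing weights.}
Write $H=H_i(x)$ and $u=W_{i+1}^*1$, and set
\[
A_F=\omega_{i+1}[1\otimes F(H)],\qquad B=\beta_i[u\,\varphi'(H)].
\]
The fields $A_\varphi$ and $B$ are block gradients of $\E[H_{i+1}(x)]$, so they lie in $\fm$. We have $A_Fu=F(H)$ and $A_FH=0$. This gives
\[
[A_F,B]=\beta_i[(F\varphi')(H)]-\omega_{i+1}[1\otimes u\,(\varphi'F')(H)],\qquad [A_G,[A_F,B]]=-A_{\varphi'(FG)'}.
\]
Take $G=\varphi$ and iterate from $F=\varphi$. We obtain $A_F\in\fm$ for $F=(\varphi\varphi'\partial)^n(\varphi^2)/\varphi$ and every $n\ge0$. These functions have dense span, by Lemma \ref{lem:dense} with $m=\varphi\varphi'$ and $g=2(\varphi\varphi')^2$. Hence the constant field $A_1$ lies in $\fm$, and $A_1\E[H_{i+1}(x)]=\E[\varphi(H_i(x))]$ is good.

\paragraph{Step 2: Shifting the biases.}
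By Step 1, $\fm$ contains
\[
U_x=\beta_i[\varphi'(H_i(x))],\qquad \tilde U_x=\omega_i[\varphi'(H_i(x))\otimes h_{i-1}(x)].
\]
Differentiating $\E[\varphi(H_i(x'))]$ along these two fields gives two elements of $\cM$. The first is $\E[\varphi'(H_i(x))\varphi'(H_i(x'))]$, and the second is the first multiplied by
\[
K(x,x')=\E[h_{i-1}(x)h_{i-1}(x')].
\]
Thus $K(x,x')\in\cM$. With $H=H_i(x)$, define
\[
Q_F=\omega_i[F(H)\otimes h_{i-1}(x)]-K(x,x)\,\beta_i[F(H)].
\]
Then $Q_{\varphi'}\in\fm$. Since $Q_FH=0$, we have $[U_x,Q_F]=Q_{\varphi'F'}$. Lemma \ref{lem:dense} with $m=g=\varphi'$ now gives $Q_1\in\fm$.

Take $x'\ne x$. The field $Q_1$ depends only on the layers below $i$, and it moves $H_i(x')$ at the rate $\gamma=K(x,x')-K(x,x)$. Therefore
\[
\mathrm{ad}_{Q_1}^nU_{x'}=\gamma^n\beta_i[\varphi^{(n+1)}(H_i(x'))]\in\fm.
\]
By Lemma \ref{lem:div}(i), we may replace $\gamma^n$ by $\gamma$. By density, $\gamma\beta_i[1]\in\fm$. Exchanging $x$ and $x'$ and adding the results, we find
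\[
\E\big[(h_{i-1}(x)-h_{i-1}(x'))^2\big]\,\beta_i[1]\in\fm.
\]
On each ball, $(\hat y(x)-\hat y(x'))^2$ is at most a constant times this coefficient. Parts (i) and (iii) of Lemma \ref{lem:div} yield $\beta_i[1]\in\fm$.

\paragraph{Step 3: Removing a layer.}
Differentiating $\E[\varphi(H_i(x))]$ along $\beta_i[1]$ shows that $\E[\varphi^{(n)}(H_i(x))]$ is good for all $n\ge0$. By Lemma \ref{lem:dense}, the functions $\varphi^{(n)}$ and the constants have dense span in $C^1(I)$. This proves \eqref{eq:good} for $i$ and completes the induction.

\paragraph{Step 4: Products.}
From now on, $H_i$ stands for $H_i(x_1)$. Let $\cA_i$ be the closed linear space of regular features $f$ at layer $i$ such that
\[
\beta_i[F(H_i)f]\in\fm\quad\text{for all }F.
\]
By \eqref{eq:good}, it contains every $F(H_i)$. For $f,g\in\cA_i$, as $\lambda\to\infty$,
\[
\big[\beta_i[F(H_i)\cos(\lambda H_i)f],\ \beta_i[\sin(\lambda H_i)g]\big]=\lambda\,\beta_i[F(H_i)fg]+O(1)
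\]
on balls. Indeed, only the derivatives of the trigonometric factors produce a factor $\lambda$, and they contribute $\cos^2+\sin^2=1$. Dividing by $\lambda$ shows that $\cA_i$ is an algebra. Being closed, it is stable under composition with smooth functions.

\paragraph{Step 5: Functions of the biases.}
Let $u=H_1(x_a)-H_1=W_1(x_a-x_1)$. Then $\beta_1[u]\in\fm$ by \eqref{eq:good}, and
\[
\big[\beta_1[u],\beta_1[F(H_1)]\big]=\beta_1[F'(H_1)u].
\]
The inputs affinely span $\R^d$, so $W_1\cT_0\subset\cA_1$. In particular, $b_1=H_1-W_1x_1\in\cA_1$.

Let $1\le i<L$. If $f\in\cA_i$ does not depend on $b_{i+1}$, then
\[
\big[\beta_i[f/\varphi'(H_i)],\ \beta_{i+1}[F(H_{i+1})]\big]=\beta_{i+1}[F'(H_{i+1})W_{i+1}f],
\]
so $W_{i+1}f\in\cA_{i+1}$. The choice $f=\varphi(H_i)$ gives $b_{i+1}\in\cA_{i+1}$. The choice $f=k(b_i)$ gives
\begin{equation}\label{eq:s1}
\beta_{i+1}[F(H_{i+1})W_{i+1}k(b_i)]\in\fm\quad\text{for all }F,k.
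\end{equation}

Next, bracket $\beta_{i+1}[k(b_{i+1})]$ with $\nabla_{b_i}\E[H_{i+1}^2/2]=\beta_i[\varphi'(H_i)W_{i+1}^*H_{i+1}]$. The result is $\beta_i[\varphi'(H_i)W_{i+1}^*k(b_{i+1})]$. Repeated brackets with $\beta_i[1]$ and Lemma \ref{lem:dense} give
\begin{equation}\label{eq:s2}
\beta_i[F(H_i)W_{i+1}^*k(b_{i+1})]\in\fm\quad\text{for all }F,k.
\end{equation}

Finally, for $i\in[L]$, the bracket of $\beta_i[k(b_i)]$ with $\nabla_{w_i}\E[H_i(x)^2/2]$ is $\omega_i[k(b_i)\otimes h_{i-1}(x)]$. For $i\ge2$, repeated brackets with $\beta_{i-1}[1]$ and Lemma \ref{lem:dense} replace $h_{i-1}$ by $H_{i-1}$. One more bracket, with $\beta_{i-1}[l(b_{i-1})]$, replaces $H_{i-1}$ by $l(b_{i-1})$. Thus
\begin{equation}\label{eq:s3}
\omega_1[k(b_1)\otimes g]\in\fm\quad(g\in\cT_0),\qquad\omega_i[k(b_i)\otimes l(b_{i-1})]\in\fm\quad(i\ge2).
\end{equation}

\paragraph{Step 6: Substitution.}
Let $Y[u]$ be one of the following fields, where $f$ and $g$ are fixed regular features:
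\[
\beta_{j+1}[F(H_{j+1})W_{j+1}u],\qquad\beta_{j-1}[F(H_{j-1})W_j^*u],\qquad\omega_j[u\otimes g],\qquad\omega_{j+1}[f\otimes u].
\]
Each is linear in the feature $u$ at layer $j$, and none moves $b_j$. Consequently, for $u\in\cA_j$,
\[
\big[\beta_j[u\cos\lambda b_j],\,Y[\sin\lambda b_j]\big]-\big[\beta_j[u\sin\lambda b_j],\,Y[\cos\lambda b_j]\big]=\lambda Y[u]+O(1).
\]
The first field in each bracket lies in $\fm$, by Step 4. So if $Y[k(b_j)]\in\fm$ for all $k$, then $Y[u]\in\fm$ for all $u\in\cA_j$.

Applied to \eqref{eq:s1} and \eqref{eq:s2}, this gives $W_{i+1}\cA_i\subset\cA_{i+1}$ and $W_{i+1}^*\cA_{i+1}\subset\cA_i$. Hence $\cT_i\subset\cA_i$ for all $i\in[L]$. Applied to the factors in \eqref{eq:s3} one after the other, it gives $\omega_i[f\otimes g]\in\fm$ for all $f\in\cT_i$ and $g\in\cT_{i-1}$. Lastly, $\E[f]$ is the derivative of $\E[H_i]\in\cM$ along $\beta_i[f]\in\fm$, so $\mathcal S\subset\cM$. Every polynomial field therefore lies in $\fm\subset\fg$.
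\end{proof}

\section{Simulation of Other Learning Dynamics}\label{sec:sim}

A \emph{schedule with offset} has one more function $\zeta(t)$, which is added to all labels. That is, $\psi(e_a)$ in \eqref{eq:ode} becomes $\psi(e_a-\zeta(t))$. The remarks on smoothing and rescaling in Section \ref{sec:frame} still apply. The offset is used only in part (b) of the next theorem.

\begin{thm}\label{thm:sim}
Let $\Gamma$ be a message passing field and let $T,\epsilon>0$.
\begin{enumerate}
\item[(a)] Let $\bar W$ be a trajectory of $\Gamma$ on $[0,T]$ along which $\mu\ne0$ and the residuals are pairwise distinct. Then there is a smooth schedule for which the solution of \eqref{eq:ode} from $\bar W(0)$ satisfies
\[
\sup_{t\le T}\|W(t)-\bar W(t)\|\le\epsilon.
\]
\item[(b)] Let $(\bar W^\alpha)_\alpha$ be any family of trajectories of $\Gamma$ on $[0,T]$, on arbitrary ensembles, that stay in a common ball. Suppose that $|\hat y(x_a)|\le B$ along all of them, and that the labels differ pairwise by more than $2B$. Then there is one smooth schedule with offset for which the solutions $W^\alpha$ from $\bar W^\alpha(0)$ satisfy
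\[
\sup_\alpha\sup_{t\le T}\|W^\alpha(t)-\bar W^\alpha(t)\|\le\epsilon.
\]
\end{enumerate}
\end{thm}

In (b), one may take $\Gamma$ from Example \ref{ex:other} and let the initializations range over all networks of all widths in a ball. Training on $d+1$ fixed inputs then imitates training on $\mathcal P$ for all these networks at once. The required separation of the labels does not depend on $\epsilon$.

\begin{proof}
The hypotheses persist under small perturbations of the trajectories, with $B$ slightly enlarged. By Gronwall's inequality we may therefore assume that $\Gamma$ is polynomial.

In (b), we work in the $\ell^\infty$ product of the spaces of networks over $\alpha$. Regular fields act coordinatewise as smooth fields on this Banach space, and their limits are pointwise limits there. In both cases we thus have a single trajectory $\bar W$. Let $O$ be an open set containing it on which the respective hypothesis holds, again with $B$ slightly enlarged.

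\paragraph{Step 1: Local controllability.}
Let $O'\subset O$ be open and $p\in O'$. Let $R$ be the closure of the set of points reachable from $p$, with piecewise constant controls, without leaving $O'$. By continuous dependence on initial conditions, each field obtained from constant controls is tangent to $R$ on $O'$.

In (a), $D=X_{b_L}/\mu$ is tangent, and so is $\mathrm{ad}_D^nX_\kappa=N^{-1}\sum_a\psi^{(n)}(e_a)V_{\kappa,x_a}$. In (b), we obtain the same fields by differentiating in $\zeta$. By Lemma \ref{lem:dense}, in both cases
\begin{equation}\label{eq:sumF}
\sum_aF(e_a)V_{\kappa,x_a}\quad\text{is tangent for all $F$ and $\kappa$.}
\end{equation}

In (a), the residuals at each $q\in R\cap O'$ are distinct, so \eqref{eq:sumF} gives $V_{\kappa,x_a}(q)\in T_q$. In (b), the residuals lie in the disjoint intervals $[-y_a-B,-y_a+B]$, on which $F$ can be prescribed independently. Either way, the fields \eqref{eq:gen} are tangent on $O'$.

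By Lemma \ref{lem:tangent}(ii), the regular fields tangent on $O'$ form a closed Lie algebra. By Theorem \ref{thm:lie}, it contains $\Gamma$. So the trajectory of $\Gamma$ from $p$ lies in $R$ until it leaves $O'$.

\paragraph{Step 2: Concatenation.}
Choose $\rho<\epsilon/3$ such that the $\rho$-neighborhood of $\bar W([0,T])$ lies in $O$. Divide $[0,T]$ into intervals $[t_j,t_{j+1}]$ on which $\bar W$ moves by less than $\rho/2$. Let $O_j$ be the open ball of radius $\rho$ around $\bar W(t_j)$.

By Step 1 and the continuity of the flow of $\Gamma$, we can get as close as we wish to $\bar W(t_{j+1})$ within $O_j$, starting from any point sufficiently close to $\bar W(t_j)$. Choose these finitely many accuracies backward in $j$. Then concatenate the controls, rescale the $j$-th piece to $[t_j,t_{j+1}]$, and smooth.
\end{proof}

\section{Main Result: The Reachable Set}\label{sec:reach}

\begin{thm}\label{thm:reach}
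Let $W$ be any network on any ensemble. For Lebesgue-almost every label vector $y\in\R^N$, the $L^2$ closure of the set of networks reachable from $W$ by \eqref{eq:ode}, with smooth schedules, is
\[
\{W+v:\ v\in L^2\text{ is core-measurable}\}.
\]
\end{thm}

Some labels must be excluded, since a network that fits the data exactly never moves. No condition is imposed on $W$. For a finite network with distinct biases within each layer, the core is discrete, and the reachable set is dense in the whole parameter space.

Let $\mathcal O$ be the orbit of $W$ under the fields $V_{\kappa,x_a}$. It does not depend on the labels. The theorem rests on the following two propositions.

\begin{prop}\label{prop:L2}
The $L^2$ closure of $\mathcal O$ contains $W+v$ for every core-measurable $v\in L^2$.
\end{prop}

\begin{prop}\label{prop:labels}
For almost every $y$, the norm closure $R_y$ of the orbit of $W$ under the fields $X_\kappa$ contains $\mathcal O$.
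\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:reach}]
The two propositions give one inclusion. For the other, consider the closed affine space of networks $W+v$ with $v$ core-measurable. The operators of each such network satisfy \eqref{eq:core}, with the $\sigma$-algebras of $W$. So its $H_i(x)$ and $\Delta_i(x)$ are $\cF_i$-measurable, and the vectors $X_\kappa$ are core-measurable. Hence \eqref{eq:ode} preserves this affine space.
\end{proof}

\subsection{Proof of Proposition \ref{prop:L2}}

The features that distinguish the neurons change as the network moves. We therefore first record the identity of each neuron in the fine digits of its bias, which disturbs the network very little.

\begin{proof}
Let $R$ be the norm closure of $\mathcal O$. The fields \eqref{eq:gen} are tangent to $R$, and hence so is all of $\fg$. By Theorem \ref{thm:lie} and the Weierstrass theorem, this includes $\beta_i[f]$ and $\omega_i[f\otimes g]$ whenever $f$ and $g$ are smooth functions of finitely many tree features.

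By $L^2$ approximation, we may assume that the target has the following form. For each $i\in[L]$ there are a finite tuple $f_i$ of tree features and a Borel partition $(B_{i,r})_{r\in[m_i]}$ of the Euclidean space in which it takes values. These define the cells $A_{i,r}=\{f_i(W)\in B_{i,r}\}$. We also set $A_{0,s}=\{s\}$. The target bias equals a constant $u_{i,r}$ on $A_{i,r}$, and these constants are distinct for distinct $r$. The target weight equals $w_i+v_{i,s,r}$ on $A_{i-1,s}\times A_{i,r}$, for constants $v_{i,s,r}$. Fix $\epsilon>0$.

\paragraph{Step 1: Recording the cells.}
Choose compact subsets of the $B_{i,r}$ that together carry all but $\epsilon$ of the law of $f_i(W)$. Let $J_i$ be a smooth function equal to $r/m_i$ on a neighborhood of the $r$-th compact set.

Put $\eta=1/(3\max_im_i)$. Choose $\tau$ such that the equation $\dot\theta=-\sin2\pi\theta$ brings every point at distance at least $\epsilon$ from $\mathbb Z+\frac12$ to within $\eta$ of $\mathbb Z$ by time $\tau$. Follow for time $\tau$ the tangent field
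\[
\dot b_i=-\delta\sin2\pi\theta_i,\qquad\theta_i=b_i/\delta+\alpha_i-J_i(f_i),\qquad i\in[L],
\]
where $\delta>0$ and $\alpha_i\in[0,1]$ are chosen as follows.

The network moves by at most $\delta\tau$ in norm. So for small $\delta$, the value $J_i(f_i)$ stays constant at every neuron that starts in one of the compact sets. At these neurons, $\dot\theta_i=-\sin2\pi\theta_i$. By averaging over $\alpha_i$, we can choose it so that the initial $\theta_i$ is within $\epsilon$ of $\mathbb Z+\frac12$ on a set of measure at most $2\epsilon$.

Call a neuron \emph{typical} if it starts in one of the compact sets and avoids this exceptional set. All input coordinates count as typical. In each layer, the typical neurons have measure at least $1-3\epsilon$.

At time $\tau$, a typical neuron of $A_{i,r}$ has $b_i/\delta+\alpha_i$ within $\eta$ of $r/m_i+\mathbb Z$. These ranges are separated for different $r$. Hence there are smooth functions $\chi_{i,r}:\R\to[0,1]$ such that $\chi_{i,r}(b_i)$ agrees with the indicator of $A_{i,r}$ at typical neurons.

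\paragraph{Step 2: Setting the biases.}
Let $\Lambda=3\|W\|+3$, where $W$ is the initial network. Follow for unit time the field
\[
\sum_{i,r}\Lambda r\,\omega_i[\chi_{i,r}(b_i)\otimes1].
\]
It leaves the biases fixed, so it is constant along its trajectory. Afterwards, at a typical neuron of $A_{i,r}$, the feature $W_i1$ lies within $\Lambda/3$ of $\Lambda r$.

Let $u_i$ be a bounded smooth function equal to $u_{i,r}$ on $[\Lambda r-\Lambda/3,\Lambda r+\Lambda/3]$ for each $r$. Follow $\dot b_i=u_i(W_i1)-b_i$ and let time tend to infinity. Since $R$ is closed, we arrive at a point of $R$ with $b_i=u_i(W_i1)$.

\paragraph{Step 3: Setting the weights.}
Choose smooth functions $\tilde\chi_{i,r}:\R\to[0,1]$ equal to $1$ at $u_{i,r}$ and to $0$ at $u_{i,s}$ for $s\ne r$. Let $g_{i,r}=\tilde\chi_{i,r}(b_i)$, and let $g_{0,s}$ be the indicator of $\{s\}$. Follow for unit time the field
\[
\sum_{i,r}\omega_i\Big[g_{i,r}\otimes\Big(\sum_sv_{i,s,r}\,g_{i-1,s}-\Lambda r\Big)\Big].
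\]
The resulting point of $R$ agrees with the target at all typical neurons and all pairs of typical neurons. Elsewhere the difference is bounded by a constant independent of $\epsilon$. The $L^2$ distance is thus $O(\sqrt\epsilon)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:labels}}

The argument of Theorem \ref{thm:sim}(a) works away from the hypersurfaces $\{\mu=0\}$ and $\{e_a=e_{a'}\}$. We show that, for almost all labels, these can be crossed.

\begin{proof}
Define
\[
K_{aa'}=\E[h_{L-1}(x_a)h_{L-1}(x_{a'})],\qquad\sigma_a=\sum_{a'}K_{aa'},\qquad\vartheta=\prod_{a<a'}(\sigma_a-\sigma_{a'}).
\]
These depend neither on $b_L$ nor on the labels. Tangency below refers to $R_y$.

\paragraph{Step 1: Crossing.}
On $\{\mu\ne0\}$, the field $D$ and the fields \eqref{eq:sumF} are tangent, as before. Let $m=\prod_{a<a'}(e_a-e_{a'})$. By Lemma \ref{lem:tangent}(i), $mV_{\kappa,x_a}$ is tangent on this set.

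Taking $F=1$ in \eqref{eq:sumF} gives the tangent field $Z=\sum_aV_{w_L,x_a}$, for which $Ze_a=\sigma_a$. At a point where $\vartheta\ne0$ and exactly $n$ factors of $m$ vanish, we have $Z^nm\ne0$. Lemma \ref{lem:tangent}(iii) therefore shows that
\begin{equation}\label{eq:cross1}
\text{all $V_{\kappa,x_a}$ are tangent on }\{\mu\ne0\}\cap\big(\{m\ne0\}\cup\{\vartheta\ne0\}\big).
\end{equation}
Since $\mu D$ is tangent everywhere, the same lemma shows that
\begin{equation}\label{eq:cross2}
D\text{ is tangent on }\{\mu\ne0\}\cup\{X_{w_L}\mu\ne0\}.
\end{equation}

\paragraph{Step 2: A countable family of paths.}
We first check that $\vartheta$ does not vanish identically on $\mathcal O$. Pick $z\in\R^d$ for which the numbers $\langle z,x_a\rangle$ are distinct. Add a core-measurable vector to $W$ so that all biases vanish and the conditional expectation of $w_i$ given $\cF_{i-1}\otimes\cF_i$ becomes $z(c_0)$ for $i=1$ and $1$ for $i\ge2$.

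By \eqref{eq:core}, the forward pass of this network sees only these conditional expectations. So $h_{L-1}(x)$ is constant over the neurons, positive, and strictly increasing in $\langle z,x\rangle$. Hence $\vartheta\ne0$ at this network. The forward pass is continuous in the $L^2$ distance, so Proposition \ref{prop:L2} gives a point of $\mathcal O$ where $\vartheta\ne0$. Let $Z_1,\dots,Z_r$ be the sequence of fields $V_{\kappa,x_a}$ used to reach it.

Consider any finite sequence $Z_1,\dots,Z_n$ of such fields that extends this one. Following them from $W$ for times $t\in\R^n$ gives a path with corners $W^{(1)}(t),\dots,W^{(n)}(t)$. For $j\ge r$, the function $t\mapsto\vartheta(W^{(j)}(t))$ is analytic and not identically zero.

Call the path \emph{admissible} if $t$ is rational and none of these functions vanishes at $t$. There are countably many admissible paths, and for each sequence the admissible $t$ are dense in $\R^n$. By analyticity, $\vartheta$ has finitely many zeros on an admissible path after its $r$-th corner.

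\paragraph{Step 3: The exceptional labels.}
We discard the labels for which $\mu(W)=0$ or $m(W)=0$. We also discard those for which $m$ vanishes at one of the countably many zeros of $\vartheta$ just described. These labels form a null set.

Let $q$ be the endpoint of an admissible path. On the line $q+\R D$, the function $\mu$ has a positive derivative and a unique zero $q^*(y)$, which is analytic in $y$. At that point,
\[
X_{w_L}\mu=\frac1{N^2}\sum_{a,a'}\psi'(e_a)K_{aa'}\psi(e_{a'}).
\]
This analytic function of $y$ is not identically zero. To see this, take $y_a=\hat y(x_a;q)-su_a$ with $\sum_au_a=0$. The residuals at $q^*$ are $su_a+O(s^2)$, so the function equals
\[
sN^{-2}\psi'(0)^2\sum_a\sigma_au_a+O(s^2).
\]
The $\sigma_a$ are distinct at $q$, so the linear term is nonzero for a suitable $u$. We discard the zero set of this function for each of the countably many $q$.

\paragraph{Step 4: Concluding.}
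Fix a remaining $y$, and suppose that $\mu(W)>0$; the other sign is symmetric. Take an admissible path with $t_1,\dots,t_r$ so small that $m\ne0$ up to its $r$-th corner. Translate it by $\lambda D$, with $\lambda>0$ so large that $\mu>0$ along the translate.

The translate still consists of trajectories of the fields $V_{\kappa,x_a}$, and the values of $m$ and $\vartheta$ are unchanged. It starts in $R_y$ by \eqref{eq:cross2}, and it stays in $R_y$ by \eqref{eq:cross1} and Step 3. By \eqref{eq:cross2} and Step 3 again, $R_y$ contains the whole line in direction $D$ through its endpoint. In particular, $R_y$ contains the endpoint of the original path.

These endpoints are dense in $\mathcal O$. Indeed, any path can be prefixed by $Z_1,\dots,Z_r$ with zero times, and then perturbed to an admissible one.
\end{proof}

\section{Consequences for I.i.d.\ Initialization}\label{sec:iid}

Let $\mathbf W^{\mathbf n}$ be a finite network with hidden widths $\mathbf n=(n_1,\dots,n_{L-1})$. Suppose that its initial parameters are independent, that each block has a fixed compactly supported law, and that $b_L$ is deterministic.

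Its limit is the following network $W^\circ$, in agreement with \cite[Section 5]{NP}. A hidden neuron is labelled by its initial bias. In layer $1$ the label also includes the incoming weights, and in layer $L-1$ the outgoing weight. The ensemble consists of the laws of these labels. For $2\le i\le L-1$, the kernel $w_i$ is constant and equal to the mean of its initial law.

\begin{lem}\label{lem:transfer}
Evolve $\mathbf W^{\mathbf n}$ and $W^\circ$ by the same dynamics: either \eqref{eq:ode} with a fixed smooth schedule, or the flow of Example \ref{ex:other}. For every $T>0$ and every compact $\mathcal K\subset\R^d$,
\[
\sup_{t\le T,\ x\in\mathcal K}\big|\hat y(x;\mathbf W^{\mathbf n}(t))-\hat y(x;W^\circ(t))\big|\to0
\]
in probability as $\min_in_i\to\infty$.
\end{lem}

This is a variant of the tracking result of \cite{NP} that covers inputs outside the training set. It is proven in Appendix \ref{app:iid}.

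Every coordinate of a neuron's label is a tree feature, so the core of $W^\circ$ is the full $\sigma$-algebra of its ensemble. By Theorem \ref{thm:reach}, for almost all $y$, every network on this ensemble can be approached in $L^2$. Two cases are worth noting.
\begin{itemize}
\item If the initial biases are constant, then $\Omega_i$ is a single point for $2\le i\le L-2$. This is the degeneracy of \cite{NP}, and no further constraint exists.
\item If the hidden biases have non-atomic laws, then every finite network of depth $L$ is represented on this ensemble by step functions. All of them can be approached.
\end{itemize}
Even the first case does not limit the functions that can be approximated.

\begin{cor}\label{cor:iid}
Suppose that the first-layer weights have a non-atomic law. For almost every $y\in\R^N$ the following holds. For every continuous function $g$ on a compact set $\mathcal K\subset\R^d$ and every $\epsilon>0$, there is a deterministic smooth schedule on $[0,1]$ such that
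\[
\mathbb P\Big(\sup_{x\in\mathcal K}\big|\hat y(x;\mathbf W^{\mathbf n}(1))-g(x)\big|\le\epsilon\Big)\to1\qquad\text{as }\min_in_i\to\infty.
\]
\end{cor}

\begin{proof}
Predictions are continuous in the $L^2$ distance between networks, uniformly over $x\in\mathcal K$. By Theorem \ref{thm:reach} and Lemma \ref{lem:transfer}, it suffices to find a network on the ensemble of $W^\circ$ that approximates $g$.

Since $P_1$ is non-atomic, we can make $H_2(x)$ equal, at all neurons of layer $2$, to any finite sum $\sum_j\alpha_j\varphi(\langle u_j,x\rangle+v_j)$. Such sums are dense in $C(\mathcal K)$ for every continuous non-polynomial $\varphi$ \cite{LLPS}. This settles the case $L=2$.

For $L\ge3$, take $w_i=1$ and $b_i=0$ for $3\le i<L$, and take $w_L$ to be a positive constant. Then $\hat y=\Phi(H_2)$, where $\Phi=w_L\varphi^{\circ(L-2)}+b_L$ is a Lipschitz homeomorphism onto an open interval. Choose $w_L$ and $b_L$ so that this interval contains $g(\mathcal K)$, and let $H_2$ approximate $\Phi^{-1}\circ g$.
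\end{proof}

Lemma \ref{lem:transfer} likewise carries Theorem \ref{thm:sim}(a) over to finite widths. Let $B$ bound $|\hat y(x_a)|$ while $W^\circ$ is trained on a distribution $\mathcal P$ up to time $T$. If the labels $y_a$ exceed $B$ and are more than $2B$ apart, the hypothesis of that theorem holds. One schedule, without offset, then makes wide i.i.d.\ networks reproduce their predictions under training on $\mathcal P$, on $[0,T]\times\mathcal K$, to any given accuracy and with high probability.

\section{Further discussions}\label{sec:disc}

\subsection{Degeneracy and invariant sets}

The collapse under i.i.d.\ initialization was found in \cite{AOY}, and studied further in \cite{NP,HCG}. For finite networks, Joudaki et al.\ \cite{J} show that equitable partitions of the neurons are preserved by training. The easy inclusion in Theorem \ref{thm:reach} is the MF form of their result. Invariant $\sigma$-algebras and their relation to tree densities come from the theory of fractional isomorphism of graphons \cite{GR}. Tree-indexed observables also govern MF limits of non-exchangeable particle systems \cite{JPS}.

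Lie algebras of gradient fields are used in \cite{MGP} to count conservation laws. The closest work to ours is that of Zhao, Luo and Zhang \cite{ZLZ}. They identify the data-independent invariant sets with unions of orbits of the fields $\nabla\hat y(x)$, and classify them for generic finite two-layer networks. There the data are free and all layers share one rate. In our setting the rates are free and the dataset is fixed. We obtain a complete description of the orbit closures at any depth, including infinite width, where finite-dimensional rank conditions are unavailable.

\subsection{Control theory and dataset distillation}

Lie brackets have been used to prove the expressivity of residual networks and neural ODEs \cite{CLT,AS,TG}. In those works the weights are the controls and the data points are the state. Here the weights are the state.

Our route from a dense Lie algebra to approximate controllability follows the strategy of ensemble control \cite{LK,AS}, as does the idea of generating polynomial multipliers by brackets. The pairing of sines and cosines in a bracket is familiar from extremum seeking \cite{DSEJ}.

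Dataset distillation \cite{WZTE} searches numerically for a few synthetic examples and learning rates that imitate training on a large dataset, across random initializations. Theorem \ref{thm:sim} is an existence theorem of this type. Any $d+1$ affinely independent inputs can be used, and the information about the large dataset is carried by the schedule.

\subsection{Limitations}

Negative rates are essential, since the training loss cannot increase under non-negative schedules without offset. Positivity of $\varphi$ cannot simply be dropped: for $\tanh$ and $W=0$, only $b_L$ ever moves. Our norm excludes unbounded biases and unbounded first- and last-layer weights, and so it excludes the bidirectionally diverse initializations of \cite{NP}. The proofs give no useful bound on the size of the schedules. We also do not know whether the offset in Theorem \ref{thm:sim}(b) can be removed for families on which $\mu$ stays away from zero.

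\appendix

\section{Useful tools}\label{app:tools}

We use the following criterion for flow invariance in Banach spaces \cite{Br,Ma}. Let $X$ be locally Lipschitz on an open set $O$, and let $R$ be closed. The forward trajectories of $X$ in $O$ that start in $R$ all remain in $R$ if and only if
\[
\operatorname{dist}(p+tX(p),R)=o(t)\quad\text{as }t\downarrow0,\qquad\text{for all }p\in R\cap O.
\]

\begin{proof}[Proof of Lemma \ref{lem:tangent}]
Let $C_p$ be the set of $v$ with $\operatorname{dist}(p\pm tv,R)=o(t)$. It is closed and stable under scalar multiplication. By the criterion, a smooth field $X$ is tangent on $O$ if and only if $X(p)\in C_p$ for all $p\in R\cap O$.

If $X$ and $Y$ are tangent near $p$, then for small $t\ge0$ the points
\[
e^{tY}e^{tX}p\qquad\text{and}\qquad e^{-\sqrt tY}e^{-\sqrt tX}e^{\sqrt tY}e^{\sqrt tX}p
\]
lie in $R$. Their right derivatives at $t=0$ are $(X+Y)(p)$ and $[X,Y](p)$. Changing the signs of the fields gives the opposite vectors. So sums and brackets of tangent fields are tangent, and $T_p$ is a subspace contained in $C_p$. This proves (i) and (ii).

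For (iii), take the least such $n$. By the Leibniz rule, the tangent field $\mathrm{ad}_Z^n(mX)$ has the value $Z^nm(p)\,X(p)$ at $p$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:dense}]
The substitution $ds=dz/m(z)$ is an analytic diffeomorphism of $\R$. It reduces the claim to the case $m=1$ with $0\ne g\in L^2(\R)$, where the argument is classical.

Let $\nu$ be a signed measure on $I$ that annihilates every $g^{(n)}$. The analytic function $t\mapsto\int g(s+t)\,\nu(ds)$ has a vanishing Taylor series at $0$, so it is identically zero. Taking Fourier transforms, the entire function $\hat\nu$ vanishes on a set of positive measure. Hence $\nu=0$, and the Hahn--Banach theorem gives the claim.
\end{proof}

\section{Remaining proofs for Section \ref{sec:iid}}\label{app:iid}

\begin{proof}[Proof of Lemma \ref{lem:transfer}]
All trajectories involved stay in one ball, so the predictions are uniformly Lipschitz in $(t,x)$. It is enough to treat a fixed pair $(t,x)$.

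\paragraph{Step 1.}
We claim that the prediction at $(t,x)$, as a function of the initialization, is a limit of elements of $\mathcal S$. Replace the vector fields by polynomial fields, and the ODE by an Euler scheme with finitely many steps. By Gronwall's inequality, the error can be made arbitrarily small on any given ball.

An Euler step has the form $\Psi(W)=W+P(W)$ with $P$ polynomial. The kernel $f\otimes g$ acts by $u\mapsto\E[gu]f$, and its adjoint by $u\mapsto\E[fu]g$. By induction on the construction of $u\in\cT_i$, the feature $u\circ\Psi$ is therefore an $\mathcal S$-linear combination of tree features. Hence $\mathcal S\circ\Psi\subset\mathcal S$. Since $\hat y(x)$ is itself a limit of elements of $\mathcal S$, the claim follows.

\paragraph{Step 2.}
It remains to show that at initialization $\E[f(\mathbf W^{\mathbf n})]\to\E[f(W^\circ)]$ in probability, for each tree feature $f$. Let $\bar{\mathbf W}^{\mathbf n}$ be obtained from $\mathbf W^{\mathbf n}$ by replacing the weights of layers $2,\dots,L-1$ by the means of their laws.

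In layer $i$, the difference of the two operators has $L^2$ operator norm $\|A\|_{\rm op}$, where $\sqrt{n_{i-1}n_i}\,A$ has independent, bounded and centered entries. The mean of $\|A\|_{\rm op}^4$ is at most the mean of $\operatorname{tr}((AA^\top)^2)$, which is $O(1/n_{i-1}+1/n_i)$. Tree features are bounded on balls, so induction gives $\|f(\mathbf W^{\mathbf n})-f(\bar{\mathbf W}^{\mathbf n})\|_{L^2}\to0$ in probability.

Finally, $\bar{\mathbf W}^{\mathbf n}$ is $W^\circ$ with each $P_i$ replaced by an empirical measure. Thus $\E[f(\bar{\mathbf W}^{\mathbf n})]$ is a fixed polynomial in finitely many empirical moments, and the law of large numbers concludes the proof.
\end{proof}

\begin{thebibliography}{WZTE18}
\bibitem[AOY19]{AOY} D. Ara\'ujo, R. I. Oliveira and D. Yukimura, \emph{A mean-field limit for certain deep neural networks}, arXiv:1906.00193.
\bibitem[AS22]{AS} A. Agrachev and A. Sarychev, \emph{Control on the manifolds of mappings with a view to the deep learning}, J. Dyn. Control Syst. 28 (2022), 989--1008.
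\bibitem[Bre70]{Br} H. Brezis, \emph{On a characterization of flow-invariant sets}, Comm. Pure Appl. Math. 23 (1970), 261--263.
\bibitem[CB18]{CB} L. Chizat and F. Bach, \emph{On the global convergence of gradient descent for over-parameterized models using optimal transport}, NeurIPS 2018.
\bibitem[CLT19]{CLT} C. Cuchiero, M. Larsson and J. Teichmann, \emph{Deep neural networks, generic universal interpolation, and controlled ODEs}, arXiv:1908.07838.
\bibitem[DSEJ13]{DSEJ} H.-B. D\"urr, M. S. Stankovi\'c, C. Ebenbauer and K. H. Johansson, \emph{Lie bracket approximation of extremum seeking systems}, Automatica 49 (2013), 1538--1552.
\bibitem[GR19]{GR} J. Greb\'ik and I. Rocha, \emph{Fractional isomorphism of graphons}, arXiv:1909.04122.
\bibitem[HCG21]{HCG} K. Hajjar, L. Chizat and C. Giraud, \emph{Training integrable parameterizations of deep neural networks in the infinite-width limit}, arXiv:2110.15596.
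\bibitem[J+26]{J} A. Joudaki et al., \emph{Barriers for learning in an evolving world: mathematical understanding of loss of plasticity}, ICLR 2026, arXiv:2510.00304.
\bibitem[JPS21]{JPS} P.-E. Jabin, D. Poyato and J. Soler, \emph{Mean-field limit of non-exchangeable systems}, arXiv:2112.15406.
\bibitem[LK09]{LK} J.-S. Li and N. Khaneja, \emph{Ensemble control of Bloch equations}, IEEE Trans. Automat. Control 54 (2009), 528--536.
\bibitem[LLPS93]{LLPS} M. Leshno, V. Ya. Lin, A. Pinkus and S. Schocken, \emph{Multilayer feedforward networks with a nonpolynomial activation function can approximate any function}, Neural Networks 6 (1993), 861--867.
\bibitem[Mar73]{Ma} R. H. Martin, Jr., \emph{Differential equations on closed subsets of a Banach space}, Trans. Amer. Math. Soc. 179 (1973), 399--414.
\bibitem[MGP23]{MGP} S. Marcotte, R. Gribonval and G. Peyr\'e, \emph{Abide by the law and follow the flow: conservation laws for gradient flows}, NeurIPS 2023.
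\bibitem[MMN18]{MMN} S. Mei, A. Montanari and P.-M. Nguyen, \emph{A mean field view of the landscape of two-layer neural networks}, Proc. Natl. Acad. Sci. USA 115 (2018), E7665--E7671.
\bibitem[NP20]{NP} P.-M. Nguyen and H. T. Pham, \emph{A rigorous framework for the mean field limit of multilayer neural networks}, arXiv:2001.11443.
\bibitem[TG20]{TG} P. Tabuada and B. Gharesifard, \emph{Universal approximation power of deep residual neural networks via nonlinear control theory}, arXiv:2007.06007.
\bibitem[WZTE18]{WZTE} T. Wang, J.-Y. Zhu, A. Torralba and A. A. Efros, \emph{Dataset distillation}, arXiv:1811.10959.
\bibitem[ZLZ25]{ZLZ} J. Zhao, T. Luo and Y. Zhang, \emph{Architecture induces structural invariant manifolds of neural network training dynamics}, arXiv:2510.09564.
\end{thebibliography}

\end{document}
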